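\documentclass{article}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tet}{\mathsf{T}}
\newcommand{\Oct}{\mathsf{O}}
\newcommand{\Ico}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Orbit recovery for structures with point-group symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many molecules have a nontrivial finite symmetry group $\Gamma\subset\SO(3)$. Theorems on the recovery of generic orbits do not apply to them, and the linear systems used in frequency marching are singular at every such structure. We study the recovery of a real structure that is generic among the $\Gamma$-invariant ones, when neither $\Gamma$ nor the presence of symmetry is known. For band-limited functions on spherical shells, we prove that invariants of degree at most three determine the orbit, except for the tetrahedral group at band limit three. To cover all band limits, the groups $C_2$ and $D_2$ need exactly two shells. For every other nontrivial group one shell is enough. For cryo-electron microscopy with uniformly distributed rotations, we prove that three moments of the projection images determine a generic $\Gamma$-invariant square-integrable density on the ball, with no band limit, up to rotation and reflection. This holds for every nontrivial finite $\Gamma$. The icosahedral case rests on a sharp inequality: among real spherical harmonics of degree six with a given norm, the icosahedral ones are the only maximizers of the absolute value of the cubic invariant, as proposed by Busse and by Steinhardt, Nelson and Ronchetti.
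\end{abstract}

\section{Introduction}

In an orbit recovery problem one observes noisy copies of a signal, each moved by an unknown element of a compact group. The motivating examples are cryo-electron tomography (cryo-ET), where the group is $\SO(3)$, and cryo-electron microscopy (cryo-EM), where each rotated copy is also projected to a plane. At high noise level $\sigma$, the number of observations needed grows like $\sigma^{2d}$, where $d$ is the number of moments needed to determine the orbit~\cite{bandeira}. For generic band-limited structures, three moments suffice. Bendory, Edidin, Katz and Kreymer~\cite{bekk} obtained this for functions on at least three spherical shells, and Balanov et al.~\cite{balanov} obtained it for cryo-EM under a condition on the shell counts.

Symmetric structures are not generic, yet they include virus capsids, many ion channels and a large share of the other protein complexes imaged in practice. Two of the three molecules reconstructed in~\cite{bekk} are approximately symmetric, and Section~2.2 of that paper asks whether its theorem for $\SO(3)$ extends to generic structures with symmetry.

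The difficulty is structural. Frequency marching finds the component of frequency $\ell$ from its inner products with couplings of lower components. If the signal is invariant under a group $\Gamma$, so are all these couplings, and the linear system has rank at most about $(2\ell+1)/|\Gamma|$. Moreover, the march normally starts at frequency one, whereas an icosahedral structure has no component at frequencies one through five. Its first nonconstant component lies in a space of dimension $13$, and only one quadratic and one cubic invariant are available to locate it.

In this paper we answer the question for every finite subgroup of $\SO(3)$, and we prove a corresponding theorem for cryo-EM. The missing equations are replaced by positivity. At each frequency where the lower components give too little information, a symmetric signal turns out to be an extremizer of an inequality valid for all real signals. The equality case then forces every signal with the same invariants to have the same symmetry. For the icosahedral group, the inequality needed is one that arose in the study of convection in spherical shells~\cite{busse} and of bond-orientational order in liquids~\cite{snr}.

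The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:invariant} collects the background. Section~\ref{sec:ico} proves the polyhedral inequalities. Section~\ref{sec:main} treats functions on spherical shells, and Section~\ref{sec:cryo} treats cryo-EM.

\section{Problem formulation and statement of results}\label{sec:results}

\subsection{Formulation of the problem}

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$ on $S^2$, and let $\pi_\ell$ be the orthogonal projection onto it. Integrals and inner products on $S^2$ refer to the invariant probability measure. As in~\cite{bekk}, functions with band limit $L$ on $R$ shells form the representation
\[
V_L=\Big(\bigoplus_{\ell=0}^L H_\ell\Big)^R .
\]
We write $f^\ell[r]\in H_\ell$ for the component of $f$ of frequency $\ell$ on shell $r$. For $|i-j|\le \ell\le i+j$, let $C^\ell\colon H_i\times H_j\to H_\ell$ be the Clebsch--Gordan coupling, which is the unique equivariant bilinear map up to scale. The invariants of degree at most three are spanned by the constants and by
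\begin{equation}\label{eq:invariants}
f^0[r],\qquad \ip{f^\ell[r]}{f^\ell[s]},\qquad \ip{C^\ell(f^i[r],f^j[s])}{f^\ell[t]}.
\end{equation}
The last family is the bispectrum.

Throughout, $\Gamma$ is a nontrivial finite subgroup of $\SO(3)$. It is therefore a cyclic group $C_n$ or a dihedral group $D_n$ with $n\ge2$, or one of the polyhedral groups $\Tet,\Oct,\Ico$. A superscript $\Gamma$ denotes the fixed subspace. We say that $f\in V_L^\Gamma$ is \emph{determined in degree three} if every $f'\in V_L$ with the same invariants~\eqref{eq:invariants} is a rotation of $f$. The signal $f'$ is real, but it is not assumed to be symmetric or generic. A property holds for \emph{generic} $f\in V_L^\Gamma$ if it holds outside a proper algebraic subset of $V_L^\Gamma$.

For cryo-EM we work without a band limit. Let $B\subset\R^3$ be the unit ball, let $f\in\mathbf L^2(B)$ be real, and let $Pf(x,y)=\int f(x,y,z)\,dz$. The moments of the projection images are
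\[
\mathcal M_k(f)=\int_{\SO(3)}\big(P(g\cdot f)\big)^{\otimes k}\,dg ,
\]
where $dg$ is the Haar probability measure. Here a property holds for \emph{generic} $f\in\mathbf L^2(B)^\Gamma$ if it holds outside the zero sets of countably many nonzero polynomial functions on $\mathbf L^2(B)^\Gamma$, each depending on finitely many of the numbers $\int x^iy^jz^kf$. Such a property holds on a dense $G_\delta$ set, and almost surely for every Gaussian measure with full support in $\mathbf L^2(B)^\Gamma$.

\subsection{Main results}

Put $R_\Gamma=2$ if $\Gamma$ is $C_2$ or $D_2$, and $R_\Gamma=1$ otherwise.

\begin{thm}\label{thm.main}
Let $\Gamma\subset\SO(3)$ be finite and nontrivial. If $R\ge R_\Gamma$ and $(\Gamma,L)\neq(\Tet,3)$, then a generic $f\in V_L^\Gamma$ is determined in degree three. The conclusion fails for $(\Gamma,L)=(\Tet,3)$ with any $R$. It also fails for $(C_2,2)$ and $(D_2,3)$ with $R=1$.
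\end{thm}

Without symmetry, three shells are needed to cover all band limits~\cite{bandeira,bekk}. Thus symmetry lowers the number of shells, even when it is not known in advance. Taking $n>L$ shows that one shell also suffices for the axial symmetry groups $\SO(2)$ and $\Orth(2)$.

\begin{thm}[The cryo-EM case]\label{thm.cryo}
Let $\Gamma\subset\SO(3)$ be finite and nontrivial, and let $f\in\mathbf L^2(B)^\Gamma$ be real and generic. If a real $f'\in\mathbf L^2(B)$ satisfies $\mathcal M_k(f')=\mathcal M_k(f)$ for $k=1,2,3$, then $f'$ lies in the $\Orth(3)$ orbit of $f$.
\end{thm}

The icosahedral and octahedral cases of both theorems use the following inequalities.

\begin{thm}\label{thm.ico}
Every $u\in H_6$ satisfies
\[
\Big|\int_{S^2}u^3\Big|\le \frac{20\sqrt{143}}{323}\,\|u\|^3,
\]
with equality if and only if $u$ is invariant under a conjugate of $\Ico$. Every $u\in H_4$ satisfies the same inequality with constant $18\sqrt{21}/143$, with equality if and only if $u$ is invariant under a conjugate of $\Oct$.
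\end{thm}

In the normalization of~\cite{snr}, the first inequality says that the bond-order parameter $\widehat W_6$ satisfies $|\widehat W_6|\le 11/\sqrt{4199}=0.16975\ldots$, the value for a regular icosahedron.

\subsection{Applications to sample complexity}

Consider $N$ observations from one of the models
\begin{equation}\label{eq:models}
y_i=g_i\cdot f+\sigma\varepsilon_i\quad(f\in V_L),\qquad\qquad
y_i=P(g_i\cdot f)+\sigma\varepsilon_i\quad(f\in\mathbf L^2(B)).
\end{equation}
The $g_i$ are Haar distributed, the $\varepsilon_i$ are standard Gaussian white noise, all are independent, and $\sigma$ is known. The first model is multi-reference alignment over $\SO(3)$. We assume that $f$ lies in a known closed ball $\mathcal K$ about the origin, in $V_L$ for the first model and in the Sobolev space $W^{1,2}(B)$ for the second. An estimator is \emph{consistent at} $f$ if its $\mathbf L^2$ distance to the orbit of $f$ tends to zero in probability. Orbits are taken under $\SO(3)$ in the first model and under $\Orth(3)$ in the second.

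Let $\ell_\Gamma$ be the least positive even $\ell$ with $H_\ell^\Gamma\ne0$. It is $2$ for $C_n$ and $D_n$, $4$ for $\Tet$ and $\Oct$, and $6$ for $\Ico$.

\begin{corollary}\label{cor.sample}
Let $\sigma\to\infty$, and in the first model assume $R\ge R_\Gamma$ and $L\ge\ell_\Gamma$. If $N/\sigma^6\to\infty$, then an estimator that does not depend on $\Gamma$ is consistent at generic $\Gamma$-invariant $f\in\mathcal K$. If $N=O(\sigma^6)$, then no estimator has this property, even if it depends on $\Gamma$.
\end{corollary}

\begin{proof}
We follow the standard argument of~\cite{bandeira,bnr}. Let $\mu_1,\mu_2,\ldots$ be the coordinates of the first three noiseless moments in an orthonormal basis. They have unbiased estimators $\widehat\mu_k$ with variance $O(\sigma^6/N)$, uniformly in $k$. Let $\widehat f$ minimize $\sum_k2^{-k}|\widehat\mu_k-\mu_k(h)|$ over $h\in\mathcal K$. Then $\sum_k2^{-k}|\mu_k(\widehat f)-\mu_k(f)|\to0$ in probability. Since $\mathcal K$ is compact in $\mathbf L^2$, Theorem~\ref{thm.main} or~\ref{thm.cryo} gives consistency.

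For the converse, let $f'$ be obtained from $f$ by changing the sign of its part of frequency $\ell_\Gamma$. This map is a linear involution that preserves $\mathcal K$, $\Gamma$-invariance and the first two moments. A generic $u\in H_{\ell_\Gamma}^\Gamma$ has $\int u^3\ne0$, so $f$ and $f'$ generically lie in different $\Orth(3)$ orbits. Let $\theta,\theta'$ be the two noiseless observations minus their common mean, and let $\Lambda,\Lambda'$ be the densities of their noisy versions with respect to pure noise. Jensen's inequality gives $\Lambda\ge e^{-O(1/\sigma^2)}$, and under pure noise
\[
\mathbb E(\Lambda-\Lambda')^2=\sum_{k\ge3}\frac{\|\mathbb E\,\theta^{\otimes k}-\mathbb E\,\theta'^{\otimes k}\|^2}{k!\,\sigma^{2k}}=O(\sigma^{-6}).
\]
The Kullback--Leibler divergence between the two samples is therefore $O(N/\sigma^6)$. When it is bounded, no estimator is consistent at both $f$ and $f'$.
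\end{proof}

\subsection{Implications for structural biology}

Reconstruction software usually takes the point group as an input, and a wrong choice produces artifacts~\cite{sharonxu}. In the idealized models~\eqref{eq:models} of cryo-ET and cryo-EM, our results show that this input is not needed to identify a generic symmetric structure. Nor does it change the exponent of $\sigma$ in the sample complexity.

Theorem~\ref{thm.cryo} is a symmetric counterpart, without discretization, of the cryo-EM conjecture in~\cite[Section~2.4]{bekk}. The next remark shows that it cannot hold at every finite band limit.

\begin{remark}
Let $f$ be $D_n$-invariant with angular band limit $L$, where $n<L<2n$. Rotate the odd frequencies of $f$ about the main axis and leave the even ones fixed. The odd part has only the azimuthal weights $\pm n$, and the even part has only the weights $0,\pm n$. A cubic $\Orth(3)$-invariant that involves the odd part must therefore couple the weights $(n,-n,0)$, so it does not change. The projected moments depend only on $\Orth(3)$-invariants. Hence, for generic $f$, infinitely many orbits share the same three projected moments, however many shells are used.
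\end{remark}

\subsection{Related work}

Moments were introduced into cryo-EM by Kam~\cite{kam}. Frequency marching over $\SO(3)$ was developed in~\cite{bandeira,liu,bekk}. Completeness of the bispectrum under rank conditions is studied in~\cite{kakarala,edidin}, and recovery up to a finite list in~\cite{fan}. The cryo-EM theorem of~\cite{balanov} assumes that the number of shells drops by at least three from frequency $\ell$ to frequency $\ell+2$. That paper also describes an earlier result under a full-rank condition on the coefficient matrices. The generic and full-rank hypotheses of these band-limited results do not cover symmetric structures. Recent work on symmetry concerns its detection in one-dimensional alignment~\cite{sharonxu} and the estimation of image orientations for a given group~\cite{shi}.

The icosahedral harmonic was proposed as the maximizer of the cubic invariant in~\cite{busse,snr}; see~\cite{rudnick} for a later numerical study of the associated Landau theory. We have not found a proof of global maximality in the literature. Our proof uses linear relations among squared norms of couplings. Such relations are familiar from spinor condensates~\cite{ueda} and from the spectral bootstrap~\cite{kmp}. The characterization of polyhedral binary forms by their fourth transvectant is classical~\cite{gordan}, and cubic symmetry in $H_4$ is characterized by a quadratic covariant in~\cite{olive}. We include proofs of the versions we need.

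Geometric moments of projections were used by Goncharov~\cite{goncharov}. The part of the third moment used in Section~\ref{sec:cryo} is a form of Kondor's skew spectrum~\cite{kondor}.

\section{Representation and invariant theory of symmetric harmonics}\label{sec:invariant}

\subsection{Couplings}

Put $w=x+iy$. Let $M_e$ be the self-adjoint angular momentum operator about an axis $e$, and let $M=M_z$. The complex harmonic $Y_\ell^m$ has \emph{weight} $m$, meaning $MY_\ell^m=mY_\ell^m$. We write $Z_\ell=Y_\ell^0$ for the zonal harmonic, and we say that $u$ has \emph{weight $\pm m$} if $M^2u=m^2u$. We use the following standard facts~\cite{olver,vmk}.

\begin{itemize}
\item[(F1)] If $u\in H_i$, $v\in H_j$, $|i-j|\le\ell\le i+j$ and $i+j+\ell$ is even, then $\pi_\ell(uv)$ is a fixed nonzero multiple of $C^\ell(u,v)$.

\item[(F2)] Restricting harmonic polynomials to the cone $x^2+y^2+z^2=0$ identifies $H_\ell\otimes\C$ with the binary forms of degree $2\ell$, and $C^{i+j-k}$ with the $k$-th transvectant. In particular $u*v:=\pi_{i+j}(uv)$ is the product of binary forms, and $\{u,v\}:=C^{i+j-1}(u,v)$ is their Jacobian up to scale. Thus $Y_i^m*Y_j^{m'}\ne0$, and $\{Z_i,Y_j^m\}\neq0$ if $i\ge1$ and $m\ne0$. The roots of the form of a real harmonic, counted with multiplicity, are invariant under the antipodal map of the Riemann sphere.

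\item[(F3)] The coefficient $\langle i\,m\,j\,m'|\ell\;m+m'\rangle$ is multiplied by $(-1)^{i+j-\ell}$ when all weights change sign. It is nonzero when $m+m'=\ell$, provided $|m|\le i$, $|m'|\le j$ and $|i-j|\le\ell\le i+j$.

\item[(F4)] For $u,v\in H_\ell$ with $\ell\ge1$, the quantities $\ip{Z_2}{u^2}$ and $\ip{Z_1}{C^1(u,v)}$ are fixed nonzero multiples of $3\|Mu\|^2-\ell(\ell+1)\|u\|^2$ and of $\ip{iMu}{v}$, respectively.
\end{itemize}

We also identify $H_2$ with the traceless symmetric matrices. By the spectral theorem, $\|u\|$ and $\int u^3$ determine $u\in H_2$ up to rotation.

\begin{lem}\label{lem.symbol}
For each symmetric operator $D$ on $H_d$ there is a unique $u_D\in\bigoplus_{i\le d}H_{2i}$ such that $\ip{Dv}{v}=\ip{u_D}{v^2}$ for all $v\in H_d$. The map $D\mapsto u_D$ is linear and equivariant. If $D$ is a polynomial of degree at most $k$ in $M_x,M_y,M_z$, then $u_D$ has degree at most $k$.
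\end{lem}

\begin{proof}
By (F1), multiplication is an equivariant isomorphism $\Sym^2H_d\to\bigoplus_{i\le d}H_{2i}$. This gives the first two claims. The operators of degree at most $k$ form a quotient of $\bigoplus_{j\le k}(H_1\otimes\C)^{\otimes j}$, which contains no $H_\ell$ with $\ell>k$.
\end{proof}

\subsection{Harmonics fixed by a point group}

Let $A_\ell=H_\ell^\Gamma\otimes\C$. Then $A=\bigoplus_\ell A_\ell$ is a ring under $*$. For $C_n$, acting about the $z$-axis, $A_\ell$ has the basis $Y_\ell^{nk}$ with $|k|\le\ell/n$.

Each remaining group is the rotation subgroup of a finite reflection group $W$. This group has basic invariants $x^2+y^2+z^2$, $a$ and $b$, where $a$ and $b$ are real harmonics of degrees $\alpha\le\beta$. Let $\Delta$ be the product of the linear forms defining the mirrors. It is harmonic of degree $\gamma=\alpha+\beta-1$, and each reflection in $W$ changes its sign. Classical invariant theory~\cite{humphreys,klein} gives
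\begin{equation}\label{eq:ring}
A=\C[a,b]\oplus\Delta\,\C[a,b],\qquad\qquad
\begin{array}{c|cccc}
\Gamma&D_n&\Tet&\Oct&\Ico\\\hline
(\alpha,\beta,\gamma)&(2,n,n+1)&(3,4,6)&(4,6,9)&(6,10,15)
\end{array}
\end{equation}
The binary forms $a$ and $b$ are coprime, and $\{a,b\}$ is a nonzero multiple of $\Delta$. Since $\beta\nmid\gamma$, a monomial $a^jb^k\Delta^\epsilon$ with $\epsilon\in\{0,1\}$ is determined by its degree and by $j$.

For the polyhedral groups, $H_\alpha^\Gamma=\R a$ and $H_\beta^\Gamma=\R b$, and the Hessian $\pi_\beta(a^2)$ is a nonzero multiple of $b$. For $\Tet$ we take $a=xyz$ and $\Delta=(x^2-y^2)(y^2-z^2)(z^2-x^2)$. The roots of $a$ form a regular octahedron for $\Tet$ and a regular icosahedron for $\Ico$.

For $D_n$ we take $a=Z_2$, $b=\re w^n$ and $\Delta=z\im w^n$. Then $H_\ell^\Gamma$ is spanned by one vector $E_\ell^k$ of weight $\pm nk$ for each $1\le k\le\ell/n$, together with $Z_\ell$ if $\ell$ is even. For $C_n$ we put $E_\ell^k=\re Y_\ell^{nk}$.

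\section{Proof of Theorem~\ref{thm.ico}}\label{sec:ico}

Let $j\in\{3,4,6\}$, and let $a\in H_j$ be the invariant of $\Tet$, $\Oct$ or $\Ico$, respectively. Let $\Pi_J$ be the orthogonal projection of $H_j\otimes H_j$ onto its summand $H_J$. For even $J$ put
\[
\omega_J=\langle j\,j\,j\,{-j}|J\,0\rangle^2=\frac{(2J+1)\,((2j)!)^2}{(2j-J)!\,(2j+J+1)!},\qquad
\nu_J(u)=\frac{\|\Pi_J(u\otimes u)\|^2}{\omega_J}.
\]
The $\nu_J$ are nonnegative quartic invariants, and $\nu_0(u)=\|u\|^4$. The product formula for spherical harmonics gives
\begin{equation}\label{eq:gaunt}
\|\pi_J(u^2)\|^2=\frac{(2j+1)^2}{2J+1}\,\langle j\,0\,j\,0|J\,0\rangle^2\,\omega_J\,\nu_J(u).
\end{equation}

\begin{proposition}\label{prop.sumrule}
The following identities hold:
\begin{align*}
3\nu_4+25\nu_2&=28\nu_0&&\text{on }H_3,\\
3\nu_4+4\nu_2&=7\nu_0&&\text{on }H_4,\\
11\nu_6+109\nu_2+\nu_8&=121\nu_0&&\text{on }H_6.
\end{align*}
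\end{proposition}

\begin{proof}
By Hermite reciprocity, the quartic invariants of $H_j$ correspond to the invariants of degree $2j$ of a binary quartic. The ring of the latter is freely generated in degrees two and three. The spaces of quartic invariants therefore have dimensions $2,2,3$ for $j=3,4,6$.

For $m>0$, let $u_m$ be a unit vector proportional to $\re Y_j^m$. Then
\[
\nu_J(u_m)=\rho_m^2+\frac{\langle j\,m\,j\,m|J\;2m\rangle^2}{2\omega_J},\qquad
\rho_m=\frac{\langle j\,m\,j\,{-m}|J\,0\rangle}{\langle j\,j\,j\,{-j}|J\,0\rangle}.
\]
We have $\rho_j=1$ and $\rho_{j+1}=0$, and the Casimir operator gives
\[
(j+m)(j-m+1)\rho_{m-1}=\big(J(J+1)-2j(j+1)+2m^2\big)\rho_m-(j-m)(j+m+1)\rho_{m+1}.
\]
With $\lambda=J(J+1)$, this yields $\rho_{j-1}=(\lambda-2j)/(2j)$, and $\rho_4=(\lambda^2-46\lambda+264)/264$ when $j=6$. The second term of $\nu_J(u_m)$ vanishes if $J<2m$, and we need it in only two cases. For $j=3$ we have $\langle3\,2\,3\,2|4\,4\rangle^2=5/11$ and $\omega_4=9/154$. For $j=6$ we have $\langle6\,4\,6\,4|8\,8\rangle^2=45/133$ and $\omega_8=121/38038$. We obtain the following values.
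\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
H_3&\nu_0&\nu_2&\nu_4\\\hline
u_3&1&1&1\\
u_2&1&0&\frac{28}{3}
\end{array}
\qquad
\begin{array}{c|ccc}
H_4&\nu_0&\nu_2&\nu_4\\\hline
u_4&1&1&1\\
u_3&1&\frac1{16}&\frac94
\end{array}
\qquad
\begin{array}{c|cccc}
H_6&\nu_0&\nu_2&\nu_6&\nu_8\\\hline
u_6&1&1&1&1\\
u_5&1&\frac14&\frac{25}4&25\\
u_4&1&\frac1{121}&\frac{16}{121}&\frac{14356}{121}
\end{array}
\]
These matrices have ranks $2,2,3$. A quartic invariant is therefore determined by its values at the listed vectors, and each claimed identity holds at those vectors.
\end{proof}

\begin{lem}\label{lem.klein}
Let $j\in\{3,6\}$. If $u\in H_j$ is nonzero and $\nu_{2j-4}(u)=0$, then $u$ is a real multiple of a rotation of $a$.
\end{lem}

\begin{proof}
Let $d=2j$, and let $F(t)$ be the binary form of $u$ in an affine coordinate. The hypothesis says that its fourth transvectant with itself vanishes:
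\begin{equation}\label{eq:transvectant}
d(d-1)FF''''-4(d-1)(d-3)F'F'''+3(d-2)(d-3)(F'')^2=0 .
\end{equation}
This condition is invariant under $\mathrm{GL}_2(\C)$. If $F=t^\mu+O(t^{\mu+1})$, the coefficient of $t^{2\mu-4}$ on the left is $6\mu(\mu-1)(\mu-d)(\mu-d+1)$. Antipodal symmetry bounds every multiplicity by $d/2$, so all roots are simple.

After a linear substitution, $F=t+\sum_{k\ge3}c_kt^k$. The coefficient of $t^{k-3}$ in~\eqref{eq:transvectant} is
\[
(d-1)k(k-1)(k-2)(dk-7d+12)\,c_k
\]
plus a quadratic form in the earlier $c_i$. Hence $F$ is determined by $c_{k_0}$, where $k_0=7-12/d$. If $c_{k_0}=0$, then $F=t$, which has a multiple root at infinity. So $c_{k_0}\neq0$, and rescaling makes it $1$. Thus all solutions with simple roots are equivalent under $\mathrm{GL}_2(\C)$. The form of $a$ is one of them, because $H_2^\Tet=0$ and $H_8^\Ico=0$.

Let $\phi$ be a M\"obius map taking the root set $X$ of $a$ to that of $u$, and let $\tau$ be the antipodal map. The M\"obius maps preserving $X$ form a finite group containing $\Oct$ or $\Ico$. These are maximal finite subgroups of $\mathrm{PGL}_2(\C)$, so all such maps are rotations. In particular $\tau\phi^{-1}\tau\phi$ is a rotation. Then $\phi^{-1}\tau\phi$ is an orthogonal involution without fixed points on the sphere, so it equals $\tau$. A M\"obius map that commutes with $\tau$ is a rotation, and the lemma follows.
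\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.ico}]
For $u\in H_j$ we have $|\int u^3|\le\|\pi_j(u^2)\|\,\|u\|$. For $j=6$, Proposition~\ref{prop.sumrule} gives $\nu_6\le11\nu_0$, and we apply~\eqref{eq:gaunt} with $\langle6\,0\,6\,0|6\,0\rangle^2=400/3553$ and $\omega_6=11/323$. For $j=4$ we use $\nu_4\le\frac73\nu_0$, $\langle4\,0\,4\,0|4\,0\rangle^2=162/1001$ and $\omega_4=14/143$. This proves both inequalities. They are equalities at $a$, because $\pi_j(a^2)\in\R a$ and $H_2^\Oct=H_2^\Ico=H_8^\Ico=0$. For $j=6$, equality forces $\nu_8(u)=0$, and Lemma~\ref{lem.klein} applies.

Suppose now that equality holds for a nonzero $u\in H_4$. Scale $u$ so that $\|u\|=\|a\|$ and $\int u^3=\int a^3$. Then $\pi_2(u^2)=0$ and $\pi_4(u^2)=\lambda u$, with the same $\lambda$ as for $a$. Define $K_u\colon H_2\to H_2$ by $K_uQ=\pi_2(uQ)$. The symmetric operators on $H_2$ form the representation $H_0\oplus H_2\oplus H_4$, and $u\mapsto K_u$ is an isomorphism onto the last summand. By equivariance, the three components of $K_u^2$ are fixed multiples of those of $u^2$ in degrees $0,2,4$. Hence $K_u$ and $K_a$ satisfy the same quadratic equation.

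The operator $K_a$ is nonzero, traceless and $\Oct$-equivariant. Its eigenspaces are therefore the diagonal matrices and the off-diagonal matrices, of dimensions $2$ and $3$. Since $K_u$ is also traceless, it has the same eigenvalues with the same multiplicities. Let $Q_1,Q_2$ be an orthonormal basis of its two-dimensional eigenspace. The projection onto this eigenspace is a combination of $1$ and $K_u$, so it has no $H_2$ component. It follows that the matrix $Q_1^2+Q_2^2$ is scalar.

If both $Q_i$ were singular, we would have $Q_i^2=c(1-e_ie_i^T)$ with $c>0$ and unit vectors $e_i$, and the sum would not be scalar. So assume $\det Q_1\ne0$. As $Q_1$ is traceless, no two of its eigenvalues sum to zero. Hence $Q_1$ is a polynomial in $Q_1^2$, and it commutes with $Q_2$. After a rotation both matrices are diagonal. Then $K_u=K_a$, and $u=a$.
\end{proof}

\begin{corollary}\label{cor.seed}
Let $\Gamma$ be polyhedral, and let $u\in H_\alpha$ satisfy $\|u\|=\|a\|$. Assume that $\int u^3=\int a^3$ if $\Gamma$ is $\Oct$ or $\Ico$, and that $\|\pi_4(u^2)\|\ge\|\pi_4(a^2)\|$ if $\Gamma=\Tet$. Then $u$ is a rotation of $a$.
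\end{corollary}

\begin{proof}
For $\Oct$ and $\Ico$, Theorem~\ref{thm.ico} gives $u=\pm g\cdot a$, and $\int a^3\ne0$ fixes the sign. For $\Tet$, we have $\nu_2(a)=0$, so Proposition~\ref{prop.sumrule} gives $\nu_2(u)=0$. Now use Lemma~\ref{lem.klein} and the fact that $-xyz$ is a rotation of $xyz$.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}}\label{sec:main}

The \emph{initial frequencies} of $\Gamma$ are $1$ and $n$ for $C_n$, $2$ and $n$ for $D_n$, and $\alpha$ for a polyhedral group.

\begin{proposition}\label{prop.march}
Let $R\ge R_\Gamma$, and suppose that $1\le\ell\le L$ is not an initial frequency. For generic $f\in V_L^\Gamma$, the vectors $C^\ell(f^i[r],f^j[s])$ with $i,j<\ell$ span $H_\ell^\Gamma$.
\end{proposition}

We first deduce the theorem. Let $f\in V_L^\Gamma$ be generic, and let $f'\in V_L$ have the same invariants~\eqref{eq:invariants}. The two signals agree at frequency zero. Suppose that they agree below a frequency $\ell$ that is not initial. By Proposition~\ref{prop.march}, the difference $f'^\ell[t]-f^\ell[t]$ is orthogonal to $H_\ell^\Gamma$, and in particular to $f^\ell[t]$. Therefore
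\begin{equation}\label{eq:norm}
\|f'^\ell[t]-f^\ell[t]\|^2=\|f'^\ell[t]\|^2-\|f^\ell[t]\|^2=0 .
\end{equation}
It remains to obtain agreement at each initial frequency up to $L$, by a rotation of $f'$ that fixes the lower components.

\textbf{Polyhedral groups.} We have $f^\alpha[r]=c_ra$ with $c_1\ne0$. Equality of Gram matrices gives $f'^\alpha[r]=c_ru$ with $\|u\|=\|a\|$. For $\Oct$ and $\Ico$, the bispectrum gives $\int u^3=\int a^3$. For $\Tet$ we have $L\ge4$, and $f^4[1]$ is a nonzero multiple of $\pi_4(a^2)$. Hence
\[
\|\pi_4(a^2)\|\,\|f^4[1]\|=|\ip{\pi_4(u^2)}{f'^4[1]}|\le\|\pi_4(u^2)\|\,\|f^4[1]\| .
\]
In each case Corollary~\ref{cor.seed} applies.

\textbf{The first initial frequency of $C_n$ and $D_n$.} For $C_n$, the Gram matrix at frequency one has rank one, so a rotation gives $f'^1=f^1$. For $D_n$, a rotation gives $f'^2[1]=f^2[1]=:Q$. Generically $Q$ and $\pi_2(Q^2)$ span $H_2^\Gamma$. The inner products of $f'^2[r]$ with these two vectors are among the invariants, so~\eqref{eq:norm} gives $f'^2=f^2$. This completes the case $D_2$.

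\textbf{Frequency $n$.} Let $\mathcal E\subset H_n$ be the plane of vectors of weight $\pm n$. Write $f^n[r]=s_r+v_r$, with $s_r$ zonal and $v_r\in\mathcal E$. If $Z_n$ is $\Gamma$-invariant, it is a multiple of $f^1[1]*f^{n-1}[1]$ or of $f^2[1]*f^{n-2}[1]$. In that case $f'^n[r]$ also has zonal part $s_r$. Otherwise $s_r=0$. In both cases the vectors $v_r'=f'^n[r]-s_r$ have the same Gram matrix as the $v_r$. Moreover
\begin{equation}\label{eq:area}
\ip{iMv_r'}{v_s'}=\ip{iMv_r}{v_s}.
\end{equation}
For $C_n$ this follows from (F4). For $D_n$ both sides vanish, since the Gram matrix has rank one.

We claim that $v_r'\in\mathcal E$. On $H_n$ we have $\|Mv\|\le n\|v\|$, with equality exactly on $\mathcal E$. If $n\ge3$, then $f^2[1]$ is a nonzero multiple of $Z_2$, and (F4) gives $\|Mv_r'\|=\|Mv_r\|=n\|v'_r\|$. If $\Gamma=C_2$, then $v_1$ and $v_2$ span $\mathcal E$. Choose an orthonormal basis $e_1,e_2$ of $\mathcal E$ with $\ip{iMe_1}{e_2}=2$. By~\eqref{eq:area}, the images of $e_1,e_2$ under the isometry $v_r\mapsto v_r'$ satisfy the same equation. Both images therefore lie in $\mathcal E$, and the claim follows.

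The two tuples in the plane $\mathcal E$ now have equal Gram matrices, and by~\eqref{eq:area} equal oriented areas. So they differ by a rotation of $\mathcal E$. It is induced by a rotation about the $z$-axis, which fixes all lower components. This proves the first assertion of Theorem~\ref{thm.main}.

\textbf{The exceptions.} Recall that $C^\ell(u,u)=0$ for odd $\ell$. For $(\Tet,3)$ we have $f^3[r]=c_r\,xyz$, and replacing $xyz$ by any element of $H_3$ of the same norm preserves~\eqref{eq:invariants}. For $(D_2,3)$ with $R=1$, the component $f^3$ is a multiple of $xyz$, and $\pi_2((xyz)^2)=0$. We may therefore rotate $f^3$ arbitrarily while keeping $f^2$ fixed. For $(C_2,2)$ with $R=1$, write $f^1=v$ and $f^2=Q$. The only invariants involving $v$ come from $|v|^2$ and $v^TQv$. On a nonempty open subset of $V_2^\Gamma$, the matrix $Q$ has distinct eigenvalues and $v$ is an eigenvector for the middle one. Then $v$ can move along a circle without changing the invariants. Each of the three cases gives infinitely many orbits. \qed

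\subsection{Proof of Proposition~\ref{prop.march}}

Spanning is a rank condition, so it suffices to exhibit, for each $\ell$, one choice of lower components in the spaces $A_i$. Write $h_i=f^i[1]$.

\textbf{Polyhedral groups.} Products in this paragraph are taken in $A$. For $\ell=\beta$, use the Hessian of $h_\alpha=a$. For $\ell=\gamma$, use $\{a,b\}$, together with $a^2$ if $\Gamma=\Tet$. For $\Gamma=\Tet$ and $\ell=9$, take $h_3=a$, $h_6=a^2$ and $h_7=ab$. Then $h_3h_6$ and $\{h_3,h_7\}$ give the basis $a^3$, $a\Delta$.

For any other $\ell$ with $A_\ell\ne0$, list the monomials of degree $\ell$ as $m_0,\ldots,m_s$, in increasing order of the exponent of $a$. We factor each as $h_ih_{\ell-i}$, using different pairs $\{i,\ell-i\}$. If $s=0$, split off a generator of least degree from $m_0$.

Let $s\ge1$. The exponents of $a$ are distinct, and they are congruent to each other modulo $2$, $3$ or $5$ for $\Tet$, $\Oct$ or $\Ico$, respectively. Hence $a^{2t}$ divides $m_t$. For $t\ge1$ put
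\[
h_{\alpha t}=a^t,\qquad h_{\ell-\alpha t}=m_t/a^t .
\]
These choices are compatible, because $\alpha t\le\ell/2$, with equality only if $m_t=a^{2t}$.

Comparing $m_0$ with $m_1$ shows that the factors $b$ and $\Delta$ of $m_0$ have total degree at least $6$, $12$ or $30$, respectively. So $b$ occurs in $m_0$, unless $\Gamma=\Tet$ and $m_0=a^j\Delta$. In that case $j\le1$, since $a^2\Delta$ and $b^3$ have the same degree, and $\ell\in\{6,9\}$ was treated above. Put $h_\beta=b$ and $h_{\ell-\beta}=m_0/b$. This pair of indices is new. Indeed, $\alpha<\beta<2\alpha$, so a coincidence would force $\ell=\alpha+\beta$, and in that degree $s=0$.

\textbf{The groups $C_n$ and $D_n$ with $n\ge3$.} Let $q=\lfloor\ell/n\rfloor$. Unless we specify otherwise, $h_i$ has its \emph{default value}, which is $Z_i$ if $Z_i$ is $\Gamma$-invariant and $0$ if not. We use the following observation.
\begin{itemize}
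\item[$(\ast)$] If $h_i$ and $h_{i+1}$ have their default values, then $h_i*E_{\ell-i}^k$ and $\{h_{i+1},E_{\ell-i}^k\}$ span the part of $H_\ell^\Gamma$ of weight $\pm nk$.
\end{itemize}
For $D_n$ this part is a line, and one of the two vectors is nonzero by (F2). For $C_n$ it is a plane. Both vectors are then nonzero by (F2), and they are independent by the sign rule in (F3).

If $q=0$, we need at most the vector $Z_\ell$, which is a multiple of $h_1*h_{\ell-1}$ or of $h_2*h_{\ell-2}$.

If $q\ge1$ and $n\nmid\ell$, put $h_{\ell-i}=E_{\ell-i}^{q+1-i}$ for $1\le i\le q$. Since $\ell\ge3q+1\ge2q+2$, the components $h_1,\ldots,h_{q+1}$ keep their default values, and $(\ast)$ gives all nonzero weights. If $Z_\ell$ is invariant, it is a multiple of $h_i*h_{\ell-i}$ for any even $i$ in the interval $[q+1,\ell-q-1]$. Such an $i$ exists, because the interval is a single point only when $q=1$ and $\ell=4$.

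Finally, let $\ell=nq$ with $q\ge2$, so that again $\ell\ge2q+2$. Put $h_{\ell-i}=E_{\ell-i}^{q-i}$ for $1\le i\le q-1$. For $C_n$, also put $h_{\ell-q}=E_{\ell-q}^1$. Now $(\ast)$ gives the weights $\pm nk$ with $0<k<q$. Weight zero, when it is needed, comes from $h_i*h_{\ell-i}$, where $i=q+1$ for $C_n$ and $i$ is the even member of $\{q,q+1\}$ for $D_n$. By (F3), the vector $C^\ell(h_{\ell-1},h_{\ell-q+1})$ has a nonzero part of weight $\pm\ell$. This finishes the case $D_n$. For $C_n$, the part of weight $\pm\ell$ of $C^\ell(h_{\ell-1},h_{\ell-q})$ is independent of it, again by (F3).

\textbf{The groups $C_2$ and $D_2$.} Here $\ell\ge3$. Give the first shell the default values, and put $f^j[2]=E_j^{\lfloor j/2\rfloor}$ for $j\ge2$. The first shell gives weight zero. Applying $(\ast)$ to $f^{2k}[2]$ gives the weights $\pm2k$ with $0<2k<\ell$. If $\ell$ is even, then by (F3) the couplings of $f^2[2]$ with $f^{\ell-2}[2]$ and with $f^{\ell-1}[2]$ give the weights $\pm\ell$, modulo smaller weights. \qed

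\section{Orbit recovery from tomographic projections}\label{sec:cryo}

We now prove Theorem~\ref{thm.cryo}. Projection mixes the frequencies, and it loses all couplings with $i+j+\ell$ odd, including the Jacobian used above. We therefore march along the geometric moments
\[
p_d(\xi)=\int_B(\xi\cdot X)^df(X)\,dX,\qquad \xi\in S^2,\quad d\ge0 .
\]
These determine $f$, since polynomials are dense in $\mathbf L^2(B)$. For $\Gamma$-invariant $f$ we have $p_d\in H_d^\Gamma\oplus H_{d-2}^\Gamma\oplus\cdots$, and any finitely many of the $p_d$ can be prescribed arbitrarily in these spaces. In this section we write $h_d=\pi_d(p_d)$.

Every genericity assumption below says that a matrix, polynomial in finitely many $p_d$, has its largest possible rank. As before, we may test it on a complex specialization. In particular we assume that $h_d\neq0$ whenever $H_d^\Gamma\ne0$, and that for each $\ell$ the vectors $\pi_\ell(p_d)$, $d\ge0$, span $H_\ell^\Gamma$.

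\subsection{An isometry that preserves products}

Let $f'$ have the same three projected moments as $f$, and let $p_d'$ be its geometric moments. For a unit vector $\eta$ in the image plane, the integral of $P(g\cdot f)$ against $(\eta\cdot X)^d$ is $p_d(g^{-1}\eta)$. For polynomials $\varphi,\psi$ on the sphere, Schur orthogonality gives
\[
\int_{\SO(3)}\varphi(g^{-1}\eta)\,\psi(g^{-1}\eta')\,dg=\sum_\ell\ip{\pi_\ell\varphi}{\psi}\,\mathsf P_\ell(\eta\cdot\eta'),
\]
where $\mathsf P_\ell$ is the Legendre polynomial. Take $\varphi=p_d$, and take $\psi=p_e$ or $\psi=p_ep_{e'}$. Since $\eta\cdot\eta'$ ranges over $[-1,1]$, the three projected moments determine
\[
p_0,\qquad\ip{\pi_\ell p_d}{p_e},\qquad\ip{\pi_\ell p_d}{p_ep_{e'}} .
\]
Hence $\pi_\ell p_d\mapsto\pi_\ell p_d'$ defines a linear isometry $\Phi\colon\bigoplus_\ell H_\ell^\Gamma\to\bigoplus_\ell H_\ell$ that preserves frequencies and fixes the constants. It satisfies $\Phi p_d=p_d'$ and
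\begin{equation}\label{eq:skew}
\ip{\Phi u}{p_e'p_{e'}'}=\ip{u}{p_ep_{e'}}\qquad\text{for all }u\in\textstyle\bigoplus_\ell H_\ell^\Gamma .
\end{equation}
Let $\mathcal F=\{u:\Phi u=u\}$. This space is stable under each $\pi_\ell$, and it is orthogonal to every vector $\Phi v-v$. We may replace $f'$ by $g\cdot f'$ for $g\in\Orth(3)$, which replaces $\Phi$ by $g\Phi$ and preserves~\eqref{eq:skew}. Our aim is to arrange that $p_d\in\mathcal F$ for all $d$.

\begin{lem}\label{lem.fix}
\begin{enumerate}
\item[(i)] If $p_e,p_{e'}\in\mathcal F$, then $p_ep_{e'}\in\mathcal F$.
\item[(ii)] Let $p_d=s+v$ with $s\in\mathcal F$ and $v\in H_d^\Gamma$. Let $D$ be a positive semidefinite operator on $H_d$ with $Dv=0$. If $u_D$ and $\pi_d(u_Ds)$ lie in $\mathcal F$, then $D\Phi v=0$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), take $u=p_ep_{e'}$ in~\eqref{eq:skew}. Then $\ip{\Phi u}{u}=\|u\|^2$, so $\Phi u=u$. For (ii), take $u=u_D$ and $e=e'=d$. The cross terms agree, because $\pi_d(u_Ds)$ is orthogonal to $\Phi v-v$. What remains is $\ip{D\Phi v}{\Phi v}=\ip{Dv}{v}=0$.
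\end{proof}

\begin{lem}\label{lem.products}
For generic $f$ and every $\ell$, the vectors $\pi_\ell(p_ep_{e'})$ with $0\le e,e'\le\ell+1$ span $H_\ell^\Gamma$.
\end{lem}

\begin{proof}
First let $\Gamma=C_n$ and $q=\lfloor\ell/n\rfloor$, so that $q\le\ell-q$. Specialize $p_e=Z_e$ for $e\le\ell-q$. If $q\ge1$, also put
\[
p_{\ell-i}=Y_{\ell-i}^{n(q-i)}+Y_{\ell-i-2}^{-n(q-i-1)}\quad(0\le i\le q-2),\qquad
p_{\ell-q+1}=Y_{\ell-q+1}^{n},\qquad p_{\ell+1}=Y_{\ell+1}^{-nq}.
\]
The vectors $\pi_\ell(p_ip_{\ell-i})$ with $0\le i\le q$ give the nonnegative weights. Modulo these, the vectors $\pi_\ell(p_{i+2}p_{\ell-i})$ with $0\le i\le q-2$ give the weights $-n(q-i-1)$. The last weight comes from $\pi_\ell(p_1p_{\ell+1})$, since $\pi_\ell(zY_{\ell+1}^m)\ne0$ for $|m|\le\ell$.

Now let $\Gamma$ be dihedral or polyhedral. If $\ell\le\alpha$, then $\pi_\ell(p_0p_\ell)$ suffices, together with $\pi_2(p_2^2)$ for $D_2$. Let $\ell>\alpha$. By~\eqref{eq:ring}, $A_\ell$ has a basis $\pi_\ell(a^j\mu_j)$, where $j$ runs over a set of distinct exponents and $\mu_j\in A_{\ell-\alpha j}$ is a monomial in $b$ and $\Delta$. The degrees of the $\mu_j$ have a common parity. This is clear when $\alpha$ is even, and for $\Tet$ they are all even. Choose $e\in\{\ell,\ell+1\}$ of that parity, and specialize
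\[
p_{\alpha i}=a^i\quad(0\le\alpha i<\ell),\qquad p_e=\sum_{j:\ \alpha j<\ell}\varepsilon^{-j}\mu_j .
\]
If $j'>j$, then $a^j\mu_{j'}$ has degree less than $\ell$. Therefore $\varepsilon^j\pi_\ell(p_{\alpha j}p_e)\to\pi_\ell(a^j\mu_j)$ as $\varepsilon\to0$. A basis vector with $\alpha j=\ell$ equals $\pi_\ell(p_\alpha p_{\ell-\alpha})$. So the products span for small $\varepsilon$.
\end{proof}

\subsection{Fixing the rotation and the handedness}

Let $\gamma$ be as in~\eqref{eq:ring}, and put $\gamma=n+1$ for $C_n$ as well.

\begin{proposition}\label{prop.start}
After an orthogonal transformation of $f'$, we have $p_d\in\mathcal F$ for all $d\le\gamma$.
\end{proposition}

\begin{proof}
For $C_n$, a rotation gives $p_1\in\mathcal F$. For the other groups, $p_d$ is constant for $d<\alpha$, and $p_\alpha$ is $h_\alpha$ plus a constant. So~\eqref{eq:skew} gives
\[
\ip{\Phi u}{(\Phi h_\alpha)^2}=\ip{u}{h_\alpha^2}\qquad\text{for all invariant }u .
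\]
Taking $u=h_\alpha$ gives $\int(\Phi h_\alpha)^3=\int h_\alpha^3$. Taking $u=\pi_4(h_\alpha^2)$ gives $\|\pi_4((\Phi h_\alpha)^2)\|\ge\|\pi_4(h_\alpha^2)\|$. By Corollary~\ref{cor.seed}, or by the spectral theorem when $\alpha=2$, a rotation gives $p_\alpha\in\mathcal F$.

\textbf{Polyhedral groups.} By Lemma~\ref{lem.fix}(i), $\mathcal F$ contains $1$, $a$, $b$ and $a*a$. Hence it contains $H_\ell^\Gamma$ for all $\ell<\gamma$. Write $p_\gamma=s+v$ with $v\in\R\Delta$. Here $s=0$ for $\Oct$ and $\Ico$. For $\Tet$, we take $s$ in the span of $1,b,a*a$, which is the space of $\Oct$-invariant polynomials on $S^2$ of degree at most six. Define a positive semidefinite operator on $H_\gamma$ by
\[
D=\begin{cases}
\sum_e(36-M_e^2)(M_e^2-4)^2,&\Gamma=\Tet,\\[2pt]
\sum_e(M_e^2-16)^2(M_e^2-64)^2,&\Gamma=\Oct,\\[2pt]
\sum_e(225-M_e^2)(M_e^2-25)^2(M_e^2-100)^2,&\Gamma=\Ico.
\end{cases}
\]
The sum runs over the three coordinate axes in the first two cases, and over the six five-fold axes in the third.

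We claim that $\ker D=\R\Delta$. For $\Tet$, the kernel consists of the vectors that change sign under the quarter turn about each coordinate axis. These include $\Delta$. They are all $\Tet$-invariant and orthogonal to the $\Oct$-invariant vector $a*a$, so they are multiples of $\Delta$. For $\Oct$ and $\Ico$, the kernel consists of the vectors that are invariant under the four-fold or five-fold rotations and have no zonal part about any of their axes. These rotations generate $\Gamma$, and $H_\gamma^\Gamma=\R\Delta$. Finally, $\Delta$ has no zonal part about an axis that lies in a mirror. This proves the claim.

By Lemma~\ref{lem.symbol}, $u_D$ is $\Oct$-invariant of degree at most $6$ in the first case. In the other two it is $\Gamma$-invariant of degree at most $8$ or $10$. So $u_D$ and $\pi_\gamma(u_Ds)$ lie in $\mathcal F$, and Lemma~\ref{lem.fix}(ii) gives $\Phi v=\pm v$. A reflection in $W$ changes this sign and fixes $s$ and all $p_d$ with $d<\gamma$.

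\textbf{The groups $C_n$ and $D_n$ with $n\ge3$.} The $p_d$ with $d<n$ are zonal. They lie in $\mathcal F$ by induction, using the top component of $p_1p_{d-1}$ for $C_n$ and of $p_2p_{d-2}$ for $D_n$. Their pairwise products then show that $\mathcal F$ contains every $\Gamma$-invariant $Z_\ell$ with $\ell\le n+1$. In particular it contains $Z_2$ and $Z_4$.

For $d\in\{n,n+1\}$, write $p_d=s_d+v_d$, with $s_d$ zonal and $v_d\in H_d^\Gamma$ of weight $\pm n$. Apply Lemma~\ref{lem.fix}(ii) to $D=(M^2-n^2)^2$, for which $u_D$ is a combination of $1,Z_2,Z_4$. We find that $\Phi v_d$ has weight $\pm n$. After a rotation of $f'$ about the $z$-axis, $p_n\in\mathcal F$. Choose coordinates in which $v_n$ is a multiple of $\re w^n$. Then
\[
v_{n+1}=z\re(c\,w^n),\qquad\Phi v_{n+1}=z\re(c'w^n),\qquad|c'|=|c| .
\]
It suffices to prove that $c'\in\{c,\bar c\}$, because the reflection $y\mapsto-y$ conjugates $c'$ and fixes $s_{n+1}$ and $p_0,\ldots,p_n$.

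For $C_n$, the top component of $p_1p_n$ shows that $z\re w^n\in\mathcal F$. Hence $\re c'=\re c$, as required.

For $D_n$, the number $c$ is purely imaginary. Since $p_n^2\in\mathcal F$, equation~\eqref{eq:skew} shows that $p_n^2$ is orthogonal to
\[
(p'_{n+1})^2-p_{n+1}^2=2s_{n+1}(\Phi v_{n+1}-v_{n+1})+\tfrac12z^2\re\big((c'^2-c^2)w^{2n}\big).
\]
If $n$ is even, then $s_{n+1}=0$. If $n$ is odd, then $s_n=0$, and $p_n^2$ has no part of weight $\pm n$. So the first term does not contribute. The part of $p_n^2$ of weight $\pm2n$ is a nonzero multiple of $\re w^{2n}$. Hence $\re (c'^2)=\re (c^2)=-|c|^2$, and $c'\in\{c,-c\}=\{c,\bar c\}$.

\textbf{The groups $C_2$ and $D_2$.} For $C_2$ we have $z,z^2\in\mathcal F$. Lemma~\ref{lem.fix}(ii) with $D=4-M^2$ on $H_2$, followed by a rotation about the $z$-axis, gives $p_2\in\mathcal F$. For both groups we can therefore assume that $p_2\in\mathcal F$, and choose coordinates with $h_2=a_1x^2+a_2y^2+a_3z^2$, where $a_1+a_2+a_3=0$. Generically $1$, $h_2$ and $\pi_2(p_2^2)$ span the space $\mathcal D$ of diagonal quadratic forms on $S^2$. Thus $\mathcal D\subset\mathcal F$.

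Write $p_3=s+v$ with $s\in z\mathcal D$ and $v\in\R\,xyz$; for $D_2$ we have $s=0$. Put $v'=p_3'-s$. It lies in $H_3$, since $H_1^\Gamma\subset\mathcal F$. For $C_2$, apply~\eqref{eq:skew} with $u\in\mathcal D$ and $(e,e')=(1,3)$. This shows that $v'$, like $v$, is orthogonal to $z\mathcal D$. If $u\in\mathcal F$ is even in each variable, then $\pi_3(us)\in z\mathcal D$. For both groups, equation~\eqref{eq:skew} with $e=e'=3$ therefore gives
\begin{equation}\label{eq:even}
\ip{u}{v'^2}=\ip{u}{v^2}\qquad\text{for all such }u .
\end{equation}

Let $K=a_1M_x^2+a_2M_y^2+a_3M_z^2$, acting on $H_3$. Then $K(xyz)=4(a_1+a_2+a_3)xyz=0$. Generically $xyz$ spans the kernel. To see this, take $K=M_x^2-M_y^2$. On the even weights and on the odd weights it is tridiagonal, with zero diagonal and nonzero adjacent entries. The two blocks have sizes $3$ and $4$, so they have coranks $1$ and $0$.

The operator $K$ depends linearly and equivariantly on $h_2$. By Lemma~\ref{lem.symbol}, $u_{K^2}$ is therefore a combination of $1$, $\pi_2(h_2^2)$ and $\pi_4(h_2^2)=\pi_4(p_2^2)$. These lie in $\mathcal F$ and are even in each variable. Now~\eqref{eq:even} gives $\|Kv'\|=0$ and $\|v'\|=\|v\|$, so $v'=\pm v$. The reflection $y\mapsto-y$ changes this sign and fixes $s$, $p_1$ and $p_2$.
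\end{proof}

\subsection{Marching in the geometric moments}

\begin{proof}[Proof of Theorem~\ref{thm.cryo}]
We start from Proposition~\ref{prop.start}. Let $d>\gamma$, and suppose that $p_e\in\mathcal F$ for all $e<d$. Lemmas~\ref{lem.fix}(i) and~\ref{lem.products} show that $H_\ell^\Gamma\subset\mathcal F$ for $\ell\le d-2$. Hence
\[
\delta:=p_d'-p_d=\Phi h_d-h_d\in H_d .
\]
As in~\eqref{eq:norm}, it is enough to prove that $\delta$ is orthogonal to $H_d^\Gamma$. For $2\le e<d$ and $u\in H_{d-e}^\Gamma$, equation~\eqref{eq:skew} gives
\begin{equation}\label{eq:ideal}
0=\ip{u}{p_e\delta}=\ip{u*h_e}{\delta}.
\end{equation}

Let $(e_1,e_2)$ be $(\alpha,\beta)$ for a polyhedral group, $(2,n)$ for $C_n$ and $D_n$ with $n\ge3$, and $(2,3)$ for $C_2$ and $D_2$. The binary forms $h_{e_1}$ and $h_{e_2}$ are generically coprime. In the first two cases, specialize them to $(a,b)$ and to $(Z_2,\re w^n)$. In the third, specialize them to a diagonal form with distinct coefficients and to $xyz$.

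The ideal generated by coprime binary forms of degrees $2e_1$ and $2e_2$ contains every form of degree at least $2e_1+2e_2-1$. Averaging over $\Gamma$, we get
\[
A_d=A_{d-e_1}*h_{e_1}+A_{d-e_2}*h_{e_2}\qquad\text{for }d\ge e_1+e_2 .
\]
Together with~\eqref{eq:ideal}, this handles every $d>\gamma$, except $d=4$ for $C_2$ and $D_2$.

In that case $\delta$ is orthogonal to $A_2*h_2$ by~\eqref{eq:ideal}. It is also orthogonal to $\pi_4(p_1p_3)$ and $\pi_4(p_3^2)$, which lie in $\mathcal F$. These vectors generically span $A_4$. For $C_2$, specialize $(p_1,p_2,p_3)=(z,w^2,z\bar w^2)$. Then $A_2*h_2$ gives the weights $0,2,4$, and the other two vectors give $-2$ and $-4$. For $D_2$, specialize $(p_2,p_3)=(Z_2,xyz)$. Then $A_2*h_2$ gives the weights $0$ and $\pm2$, and $\pi_4(p_3^2)$ has a nonzero part of weight $\pm4$.

By induction $p_d'=p_d$ for all $d$. Thus $f'=f$ after the orthogonal transformation of Proposition~\ref{prop.start}.
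\end{proof}

\end{document}
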